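\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\D}{\mathbb D}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathcal Q_L}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Peak Effects in Stable Linear Difference Equations\\ with a Bounded Coefficient Sum: Sharp Growth Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scalar difference equations of order $n$ with complex coefficients, $\sum_i|a_i|\le L$, characteristic roots in the disc of radius $\rho<1$, and initial conditions in the unit box. There is no peak for $L\le1$, whereas with no bound on the coefficients the peak can be exponential in $n$. For every fixed $L>1$ we obtain matching examples and upper bounds in terms of one constant $\sigma=\sigma(L)>0$, the value of an extremal problem for zero-free power series. First, for fixed $\rho$, the worst peak is $n^{\sigma/\log(1/\rho)+o(1)}$ as $n\to\infty$. Second, for fixed $\rho$ and unrestricted order, the largest deviation in the first $t$ steps is $\exp((1+o(1))\sqrt{8\sigma t})$. Third, for fixed $n\ge(L+1)/(L-1)$ and $\rho\to1$, the worst peak is of order $(1-\rho)^{1-m}$, where $m\sim\sqrt{2\sigma n}$ for large $n$. We show that $\sigma\sim(L-1)/4$ as $L\to1$ and $\sigma\sim\log L$ as $L\to\infty$. For $L=\cosh(\pi/\sqrt M)$ with an integer $M\ge30$ we find $\sigma=\pi^2/(8M)$. In this case a real theta series is extremal, and all three laws hold for real equations as well.
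\end{abstract}

\section{Introduction}

A solution of the stable equation $x_k+a_1x_{k-1}+\dots+a_nx_{k-n}=0$ may become very large before it decays. Polyak, Shcherbakov and Smirnov \cite{PSS} called this the \emph{peak effect}. They computed the peak for equal roots and conjectured that this is the worst case among all roots in a disc of radius $\rho$. The conjecture was proved by Ostrovskii and Shcherbakov \cite{OS}, who also allowed complex coefficients. Thus the sharp bound in terms of the roots alone is known. It is exponential in $n$ for fixed $\rho$, and it has order $(1-\rho)^{1-n}$ as $\rho\to1$. Upper bounds for individual systems can be computed from linear matrix inequalities \cite{APS}.

The extremal equation, however, has coefficient sum $\sum_i|a_i|=(1+\rho)^n-1$, so its solutions can be exponentially large after a single step. At the opposite extreme, it is noted in \cite{PSS} that a peak is possible if and only if $\sum_i|a_i|>1$; the strict reverse inequality is known as superstability \cite{super}. Between these extremes, \cite{PSS} treats trinomial equations, whose coefficient sum is close to one and whose peak is unbounded as $\rho\to1$. This leaves a natural question. How far can the worst-case bounds be improved if $\sum_i|a_i|\le L$ for a fixed $L>1$? In particular, does the peak stay bounded in $n$ if $L$ is close to one and the roots are close to zero? We know of no earlier bound that uses $L$, other than the obvious estimate $L^t$ after $t$ steps.

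We answer the question in three asymptotic regimes. For fixed $\rho$, the exponential dependence on $n$ improves to a polynomial one, and no further: the peak is unbounded in $n$ for \emph{every} $L>1$ and \emph{every} $\rho>0$ (Theorem~\ref{th:order}). The estimate $L^t$ improves to $\exp(O(\sqrt t))$ (Theorem~\ref{th:time}). For large fixed $n$ and $\rho\to1$, the exponent $n-1$ improves to one of order $\sqrt n$ (Theorem~\ref{th:margin}). In each case the leading constant in the exponent is sharp for complex equations and is expressed through the same number $\sigma(L)$. In Section~\ref{s:special} this number is estimated for all $L$ and computed for a sequence $L\to1$. For that sequence the constants are sharp for real equations too.

Several ingredients have precedents. The order of the largest multiplicity of a zero at $1$, for polynomials with constrained coefficients, was found by Borwein, Erd\'elyi and K\'os \cite{BEK} and by Erd\'elyi \cite{Er}; see also \cite{CR}. These works impose no stability and do not give sharp constants, but the square root in Theorem~\ref{th:margin} is to be expected from them, and our test sequence in Section~\ref{s:special} is a limit of the Chebyshev polynomials customary in that subject. Jacobi polynomials were used for the analogous problem in the uniform norm in \cite{LSV}. Coefficient growth of the form $\exp(O(\sqrt k))$ is classical for reciprocals of bounded zero-free functions, and the approximate identity in Lemma~\ref{l:normal} is a standard tool for ideals of the Wiener algebra. The replacement of $e^G$ by $(1+G/N)^N$ is also standard; it appears in a related Wiener algebra problem in \cite{HSZ}.

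We use the following notation: $\D$ is the open unit disc; for $f=\sum_{k\ge0}f_kz^k$ we put $\|f\|_1=\sum|f_k|$ and $\|f\|_2=(\sum|f_k|^2)^{1/2}$; $W$ is the Banach algebra of series with $\|f\|_1<\infty$; $a\sim b$ means $a/b\to1$. The letters $c,C$ denote positive constants that may depend on the parameters being held fixed.

\section{Large deviations under a bound on the coefficients}

\subsection{Formulation of the problem}

Consider the equation
\begin{equation}\label{eq}
x_k+a_1x_{k-1}+\dots+a_nx_{k-n}=0,\qquad k\ge n,\quad a_i\in\mathbb C,
\end{equation}
with initial conditions $x^{(0)}=(x_0,\dots,x_{n-1})$, $\|x^{(0)}\|_\infty\le1$. Its characteristic roots $\lambda_i$, some of which may vanish, are defined by
\[
q(z):=1+a_1z+\dots+a_nz^n=\prod_{i=1}^n(1-\lambda_iz).
\]
We identify the equation with $q$. Let $\E(n,\rho,L)$ be the class of equations with $|\lambda_i|\le\rho$ for all $i$ and $\sum_i|a_i|\le L$. Throughout, $L>1$ is fixed, $A:=1+L$, and $0<\rho<1$. The quantities of interest are
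\[
\eta(n,\rho,L)=\sup_{\E(n,\rho,L)}\ \sup_{x^{(0)}}\ \sup_{k\ge n}|x_k|,
\qquad
\eta_t(\rho,L)=\sup_{n\ge1}\ \sup_{\E(n,\rho,L)}\ \sup_{x^{(0)}}\ \max_{n\le k<n+t}|x_k|.
\]

Put $h(z)=1/q(z)=\sum_kh_kz^k$. The standard initial condition $(0,\dots,0,1)$ gives $x_{n-1+k}=h_k$, and all our lower bounds use this initial condition. For arbitrary $x^{(0)}$ we have $q(z)\sum_{j\ge0}x_{n+j}z^j=\sum_{j=0}^{n-1}b_jz^j$, where $b_j=-\sum_{i>j}a_ix_{n+j-i}$. Since $|b_j|\le L$,
\begin{equation}\label{conv}
|x_{n+j}|\le L\sum_{k=\max(0,\,j-n+1)}^{j}|h_k| .
\end{equation}
If a noise $v_k$ with $|v_k|\le1$ is put on the right-hand side of \eqref{eq} and $x^{(0)}=0$, then the supremum of $|x_k|$ over all times and all noises is $\|h\|_1$. We call this number the \emph{noise gain}.

Let $\Q$ be the set of $q\in W$ that have no zeros in $\D$ and satisfy $q(0)=1$, $\|q\|_1\le A$. It contains every class $\E(n,\rho,L)$. By the theorems of Montel and Hurwitz and Fatou's lemma, it is compact under locally uniform convergence. For $q\in\Q$, the function $\log(A/|q|)$ is positive and harmonic, so
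\begin{equation}\label{herglotz}
\log\frac{A}{|q(z)|}=\int_{|\zeta|=1}\frac{1-|z|^2}{|\zeta-z|^2}\,d\mu_q(\zeta)
\end{equation}
for a unique positive measure $\mu_q$ of total mass $\log A$. Its atom at $1$ is
\[
\sigma_q:=\mu_q(\{1\})=\lim_{r\uparrow1}\frac{1-r}{2}\log\frac1{|q(r)|}.
\]
We define
\[
\sigma=\sigma(L):=\sup_{q\in\Q}\sigma_q,
\]
and let $\sigma_\R=\sigma_\R(L)$ be the same supremum over $q$ with real coefficients. It is shown in Section~\ref{s:special}, independently of what follows, that $\sigma_\R>0$ for all $L>1$.

\subsection{Two properties of the constant $\sigma$}

The first lemma is the source of the upper bounds.

\begin{lemma}\label{l:conc}
For every $\eps>0$ there is $\delta>0$ such that $\mu_q(I)\le\sigma+\eps$ for all $q\in\Q$ and all arcs $I$ of length at most $\delta$.
\end{lemma}

\begin{proof}
Otherwise there are $q_\nu\in\Q$ and arcs $I_\nu$ with lengths tending to zero such that $\mu_{q_\nu}(I_\nu)>\sigma+\eps$. Rotations preserve $\Q$, so we may center the arcs at $1$. Along a subsequence, $q_\nu\to q\in\Q$ locally uniformly, and then $\mu_{q_\nu}\to\mu_q$ weakly by \eqref{herglotz}. Hence every closed arc centered at $1$ has $\mu_q$-measure at least $\sigma+\eps$. This gives $\sigma_q\ge\sigma+\eps$, a contradiction.
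\end{proof}

The examples will be modeled on the functions
\[
E_\tau(z)=\exp\Bigl(-\frac{2\tau z}{1-z}\Bigr),\qquad \Psi_\tau(z)=(1-z)^2E_\tau(z),\qquad \tau>0.
\]
We have $|E_\tau|\le e^\tau$ in $\D$, with equality on the unit circle away from $1$. Also $\Psi_\tau'=-2(1-z+\tau)E_\tau$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{sob}
\|f\|_1\le|f(0)|+\frac{\pi}{\sqrt6}\|f'\|_2,\qquad \sum_{k>N}|f_k|\le N^{-1/2}\|f'\|_2 .
\end{equation}
The first inequality shows that $\Psi_\tau\in W$. The second shows that \emph{coefficientwise convergence together with a uniform bound on $\|f'\|_2$ implies convergence in $W$}.

\begin{lemma}\label{l:normal}
For $0<\tau<\sigma$ there is a polynomial $g$ with $g(0)=0$ and $\|e^g\Psi_\tau\|_1<A$. If $\tau<\sigma_\R$, then $g$ can be taken real.
\end{lemma}

\begin{proof}
Take $q=1+\sum a_iz^i\in\Q$ with $\sigma_q>\tau$. Then $q(1)=0$. All the steps below preserve real coefficients.

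We first make the norm bound strict. Let $\varphi(z)=(1-t)z/(1-tz)$ with $0<t<1$, and let $q_1=q\circ\varphi=1+\sum a_i\varphi^i$. The series $\varphi^i$ has norm one, and all its coefficients of index at least $i$ are positive. If two nonzero $a_i$ have different arguments, then $\|q_1\|_1<\|q\|_1\le A$. If not, then $\sum|a_i|=|\sum a_i|=1$ and $\|q_1\|_1\le2<A$. In both cases $q_1\in\Q$. Since $1-\varphi(r)=(1-r)/(1-tr)$, we have $\sigma_{q_1}=(1-t)\sigma_q$, which exceeds $\tau$ for small $t$. By \eqref{herglotz}, the function $q_1/E_\tau$ is then bounded in $\D$.

Next, let $e_r=(1-z)/(1-rz)$ with $0<r<1$. Then $\|e_r\|_1=2$ and $\|(1-z)(1-e_r)\|_1=2(1-r)$. The polynomial multiples of $1-z$ are dense in $\{f\in W:f(1)=0\}$. Hence $e_rq_1\to q_1$ in $W$ as $r\uparrow1$, and therefore $e_r^4q_1\to q_1$. Fix $r$ with $\|e_r^4q_1\|_1<A$, and write
\[
e_r^4q_1=q_2\Psi_\tau,\qquad q_2=\frac{(1-z)^2q_1}{(1-rz)^4E_\tau}.
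\]
The function $q_2$ is bounded and has no zeros in $\D$, and $q_2(0)=1$. On the unit circle it equals $e^{-2\tau}z^2\,\overline{\Psi_\tau}\,q_1(1-rz)^{-4}$, which has an absolutely convergent Fourier series. Thus $q_2\in W$.

Finally, $q_2(r'z)\to q_2(z)$ in $W$ as $r'\uparrow1$, and $\log q_2(r'z)$ is analytic near the closed disc. For $r'$ close to $1$, a sufficiently long Taylor section of this logarithm serves as $g$.
\end{proof}

\subsection{High orders: Polynomial growth of the peak}

\begin{theorem}\label{th:order}
For fixed $L>1$ and $0<\rho<1$,
\[
\lim_{n\to\infty}\frac{\log\eta(n,\rho,L)}{\log n}=\frac{\sigma(L)}{\log(1/\rho)} .
\]
The same is true of the largest noise gain in $\E(n,\rho,L)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $q\in\E(n,\rho,L)$, $n\ge2$, and put
\[
p_k=\sum_i\lambda_i^k,\qquad K=\Bigl\lceil\frac{\log n}{\log(1/\rho)}\Bigr\rceil .
\]
Since $|p_k|\le n\rho^k$, we have $\sum_{k>K}|p_k|\le\rho/(1-\rho)$. With respect to $d\theta/2\pi$, the measure $\mu_q$ has the density
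\[
v(\theta)=\log\frac{A}{|q(e^{i\theta})|}=\log A+\re\sum_{k\ge1}\frac{p_k}{k}e^{ik\theta}\ \ge0 .
\]
Truncate the series at $k=K$ and add the constant $\beta=\rho/((1-\rho)K)$. This gives a trigonometric polynomial $T$ of degree at most $K$ with $v\le T\le v+2\beta$.

Fix $\eps>0$ and take $\delta$ from Lemma~\ref{l:conc}. Choose $j$, independent of $n$, so that $\omega(\theta)=\cos^{2j}((\theta-\theta_0)/2)$ is at most $\eps/\log A$ outside the arc of length $\delta$ centered at $\theta_0$. By Fej\'er's inequality, a nonnegative trigonometric polynomial of degree $D$ is at most $D+1$ times its mean. Applying this to $T\omega$, we get
\[
v(\theta_0)\le T(\theta_0)\le(K+j+1)\int T\omega\,\frac{d\theta}{2\pi}\le(K+j+1)(\sigma+2\eps+2\beta).
\]
As $\theta_0$ and $\eps$ are arbitrary, $\|h\|_2\le\max_{|z|=1}|h|\le e^{(\sigma+o(1))K}$ uniformly over the class.

The Fourier coefficients of $v\ge0$ are bounded in modulus by its mean, so $|p_k|\le2k\log A$. On the unit circle, therefore, $|h'/h|\le\sum_k|p_k|\le CK^2$. Using \eqref{sob} and $\|h\|_2\ge1$, and then $\|h\|_2^2\le\|h\|_1\sup_k|h_k|$, we obtain
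\begin{equation}\label{compare}
\|h\|_1\le CK^2\|h\|_2,\qquad \|h\|_1\le CK^4\sup_k|h_k| .
\end{equation}
The first inequality and \eqref{conv} give both upper bounds.

\emph{Lower bound.} Take $0<\tau<\sigma$ and $g$ from Lemma~\ref{l:normal}. Consider the Fej\'er means of $-\log\Psi_\tau$,
\[
f_J(z)=2\sum_{k=1}^J\Bigl(1-\frac{k}{J+1}\Bigr)\Bigl(\tau+\frac1k\Bigr)z^k,\qquad f_J(1)\ge\tau J .
\]
We claim that $e^{-f_J}\to\Psi_\tau$ in $W$ as $J\to\infty$. Let $\Phi_J\ge0$ be the Fej\'er kernel with mean one, and let $\ell(\theta)=|1-e^{i\theta}|^{1/2}$. For $z=e^{i\theta}$ we have $-\re f_J=\tau(1-\Phi_J)+4\,\Phi_J*\log\ell$. Jensen's inequality and the estimate $\int_{-\pi}^\pi\Phi_J(t)|t|^{1/2}dt\le CJ^{-1/2}$ give
\[
|e^{-f_J(z)}|\le e^\tau(\Phi_J*\ell)^4\le C\bigl(|1-z|+1/J\bigr)^2 .
\]
The coefficients of $zf_J'$ are $2(1-k/(J+1))(\tau k+1)$ for $1\le k\le J$, and zero otherwise. Their sum is $O(J^2)$. The absolute values of their second differences have a bounded sum: the interior ones equal $4\tau/(J+1)$, and those at the two ends are bounded. Hence $|f_J'(z)|\le C\min(J^2,|1-z|^{-2})$ on the circle. It follows that the derivatives of $e^{-f_J}$ are uniformly bounded. Coefficientwise convergence is clear, and the claim follows.

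Now fix $0<\eps<1$ and, for large $n$, put
\begin{equation}\label{example}
J=\Bigl\lfloor\frac{(1-\eps)\log n}{\log(1/\rho)}\Bigr\rfloor,\qquad N=\Bigl\lfloor\frac nJ\Bigr\rfloor,\qquad G=g-f_J,\qquad q=\Bigl(1+\frac GN\Bigr)^N .
\end{equation}
Then $\deg G\le J$, $\|G\|_1\le CJ$, $\deg q\le n$ and $q(0)=1$. For $|z|\le1/\rho$ we have $|G(z)|\le CJn^{1-\eps}<N$, so all characteristic roots have modulus less than $\rho$. Moreover, $q=e^{G+\Delta}$ with $\|\Delta\|_1\le\|G\|_1^2/N\to0$. Thus $q\to e^g\Psi_\tau$ in $W$, and $q\in\E(n,\rho,L)$ for all large $n$. Finally,
\[
\|h\|_1\ge\frac1{|q(1)|}\ge ce^{\tau J}.
\]
By the second inequality in \eqref{compare}, $\sup_k|h_k|\ge cK^{-4}e^{\tau J}$. This tends to infinity, so the term $h_0=1$ is irrelevant. It remains to let $\eps\downarrow0$ and $\tau\uparrow\sigma$.
\end{proof}

Thus no restriction $\sum|a_i|\le1+\eps$, $|\lambda_i|\le\eps$, however small $\eps$ is, bounds the peak uniformly in the order. On the other hand, the noise gain is polynomial in $n$, in contrast to the value $(1-\rho)^{-n}$ for equal roots found in \cite{PSS}.

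\subsection{Finite horizon: The speed of the deviation}

\begin{theorem}\label{th:time}
For fixed $L>1$ and $0<\rho<1$,
\[
\log\eta_t(\rho,L)\sim\sqrt{8\sigma(L)\,t}\qquad(t\to\infty).
\]
The upper bound holds uniformly over all stable equations with $\sum|a_i|\le L$.
\end{theorem}

\begin{proof}
Let $q\in\Q$ and $|z|=e^{-s}$, $s>0$. Split the integral \eqref{herglotz} into the arc of length $\delta$ centered at $z/|z|$ and its complement. On the arc the kernel is at most $2/s+2$, and off the arc it is bounded. By Lemma~\ref{l:conc},
\[
|h(z)|\le Ce^{2(\sigma+\eps)/s},
\]
where $C$ depends only on $L$ and $\eps$. Cauchy's estimate with $s=\sqrt{2(\sigma+\eps)/k}$ gives $|h_k|\le C\exp\sqrt{8(\sigma+\eps)k}$. The upper bound now follows from \eqref{conv}.

For the lower bound, take $0<\tau<\sigma$ and $g$ as before, and let $h=1/(e^g\Psi_\tau)$. The explicit formula for $h$ and Cauchy's estimate show that, for every $\eps'>0$,
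\[
|h(e^{-s})|=e^{(2\tau+o(1))/s}\quad(s\downarrow0),\qquad |h_k|\le C\exp\bigl((1+\eps')\sqrt{8\tau k}\bigr).
\]
Fix $0<\eps<1$ and put $T=t/(1+\eps)$, $s=\sqrt{2\tau/T}$, $S=sT=\sqrt{2\tau T}$. For $k=\kappa T$ we have
\[
|h_k|e^{-ks}\le C\exp\bigl(S\,(2(1+\eps')\sqrt\kappa-\kappa)\bigr).
\]
Since $2\sqrt\kappa-\kappa=1-(\sqrt\kappa-1)^2$, we can choose $\eps'$ and $c>0$ so that the exponent is at most $S(1-c-c\kappa)$ whenever $|\kappa-1|\ge\eps$. These terms contribute $O(\sqrt Te^{(1-c)S})$ to the series for $h(e^{-s})$, whose modulus is $e^{(1+o(1))S}$. Hence some $k$ with $|k-T|<\eps T$ satisfies $|h_k|e^{-ks}\ge e^{(1+o(1))S}$, and so
\[
\max_{1\le k\le t}|h_k|\ge e^{(2-\eps+o(1))S}.
\]
The polynomials \eqref{example} belong to $\E(n,\rho,L)$ and converge to $e^g\Psi_\tau$. For each fixed $t$, their standard solutions over the first $t$ steps therefore converge to $h_1,\dots,h_t$. So $\eta_t(\rho,L)$ obeys the same lower bound. Let $\eps\downarrow0$ and $\tau\uparrow\sigma$.
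\end{proof}

Note that $\rho$ does not enter the answer. If the order is unrestricted, small roots do not slow down the initial growth.

\subsection{Roots near the unit circle: The order of blow-up}

Let $m(n,L)$ be the largest multiplicity of a zero on the unit circle among the polynomials in $\Q$ of degree at most $n$. For $n\ge2$, the trinomial
\[
1-\frac{n}{n-1}z+\frac{z^n}{n-1}=\frac{1-z}{n-1}\bigl(n-1-z-\dots-z^{n-1}\bigr)
\]
has no zeros in $\D$, has a double zero at $1$, and has coefficient sum $(n+1)/(n-1)$. It is the limiting case of the trinomials with a double root studied in \cite{PSS}. It shows that $m(n,L)\ge2$ for $n\ge(L+1)/(L-1)$.

\begin{theorem}\label{th:margin}
Fix $L>1$.

(a) If $n\ge(L+1)/(L-1)$ and $m=m(n,L)$, then for all $\rho$ sufficiently close to $1$,
\[
c\,(1-\rho)^{1-m}\le\eta(n,\rho,L)\le C\,(1-\rho)^{1-m},
\]
where $c,C>0$ depend only on $n$ and $L$.

(b) As $n\to\infty$, we have $m(n,L)\sim\sqrt{2\sigma(L)\,n}$.
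\end{theorem}

\begin{proof}
(a) Let $q\in\Q$ have degree at most $n$ and an $m$-fold zero at $\zeta$, $|\zeta|=1$. Then $q(\rho z)$ belongs to $\E(n,\rho,L)$ and has the standard solution $h_k\rho^k$. The lower bound follows from
\[
c(1-\rho)^{-m}\le|h(\rho^2\zeta)|\le\frac{\sup_k|h_k\rho^k|}{1-\rho}.
\]

For the upper bound, note that the root tuples $(\lambda_i)$ of the polynomials in $\Q$ of degree at most $n$ form a compact set. For $|\zeta|=1$, at most $m$ of the numbers $|1-\lambda_i\zeta|$ vanish. By compactness, all but the $m$ smallest of them exceed a constant $c(n,L)>0$. Hence $|h(\zeta)|\le C\sum_i|1-\lambda_i\zeta|^{-m}$. If all $|\lambda_i|\le\rho$, integration over the circle gives $|h_k|\le C(1-\rho)^{1-m}$, because $m\ge2$. Now apply \eqref{conv}.

(b) \emph{Upper bound.} After a rotation, let $q\in\Q$ have degree at most $n$ and a zero of multiplicity $m=m(n,L)$ at $1$. Put $\alpha=m/n$ and
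\[
z(\zeta)=\frac{1-\zeta^2-2\zeta\sinh\alpha}{1-\zeta^2+2\zeta\sinh\alpha}.
\]
This function has modulus one on $|\zeta|=1$, equals $1$ at $\zeta=0$, and has just one pole in $\D$, a simple pole at $-e^{-\alpha}$. Therefore
\[
q(z(\zeta))\,\zeta^{-m}\Bigl(\frac{\zeta+e^{-\alpha}}{1+e^{-\alpha}\zeta}\Bigr)^n
\]
is analytic in the closed disc and bounded by $A$. For $0\le r<1$ we have $z(e^{-a})=r$, where $\sinh a=\frac{1+r}{1-r}\sinh\alpha$. Since $\log\cosh x-x^2/2$ decreases in $|x|$,
\begin{equation}\label{small}
|q(r)|\le Ae^{-ma}\left(\frac{\cosh\frac{a+\alpha}2}{\cosh\frac{a-\alpha}2}\right)^{n}\le Ae^{-ma+na\alpha/2}=Ae^{-ma/2}.
\end{equation}
For $r=0$ this gives $m^2\le2n\log A$, so $\alpha\to0$ as $n\to\infty$. Pass to a subsequence along which $m^2/(2n)$ tends to its upper limit $\sigma'$ and the polynomials converge locally uniformly to some $q_*\in\Q$. By \eqref{small}, $|q_*(r)|\le A\exp(-\sigma'\frac{1+r}{1-r})$. Thus $\sigma'\le\sigma_{q_*}\le\sigma$.

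\emph{Lower bound.} Fix $0<\tau<\sigma$. For a large integer $d$, put $l=\lfloor\sqrt{2\tau d}\rfloor$ and $N=d-l$. Let $C_N^{(l)}$ be the Gegenbauer polynomial. We use the following standard facts \cite[\S4.7 and \S4.9]{Sz}. Its $N$ zeros lie in $(-1,1)$. The function $e^{iN\phi}C_N^{(l)}(\cos\phi)$ is a real polynomial of degree $N$ in $e^{2i\phi}$, with constant term $\binom{d-1}{N}$. The function $y(\phi)=\sin^l\!\phi\;C_N^{(l)}(\cos\phi)$ satisfies
\[
y''+\Bigl(d^2-\frac{l(l-1)}{\sin^2\phi}\Bigr)y=0,\qquad
\int_0^\pi y^2\,d\phi=\frac{\pi\,2^{1-2l}\,(d+l-1)!}{N!\,d\,((l-1)!)^2}.
\]
Define the polynomial $R$ by
\[
R(z)=\binom{d-1}{N}^{-1}(1-z)^l\,e^{iN\phi}C_N^{(l)}(\cos\phi),\qquad z=e^{2i\phi}.
\]
It has degree $d$, all its zeros lie on the unit circle, and $R(0)=1$. It is a constant multiple of $e^{id\phi}y(\phi)$, and the integral formula gives
\[
\|R\|_2^2=2\prod_{j=0}^{l-1}\frac{d+j}{d-j},
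\]
which stays bounded as $d\to\infty$.

Let $B=R-zR'/d$. Writing $R=\prod_i(1-\omega_iz)$ with $|\omega_i|=1$, we get $B/R=d^{-1}\sum_i(1-\omega_iz)^{-1}$, which has positive real part in $\D$. So $B$ has no zeros in $\D$. It has a zero of multiplicity $l-1$ at $1$, and $B(0)=1$. Its coefficients are $(1-k/d)R_k$, so $\|B\|_2\le\|R\|_2$. With $\partial=z\,d/dz$, the equation for $y$ reads $\partial(\partial-d)R=l(l-1)zR/(1-z)^2$, that is,
\begin{equation}\label{ode}
(1-z)^2B'=-\frac{l(l-1)}{d}\,R .
\end{equation}
As $d\to\infty$, the polynomials $B$ form a normal family in $\D$, and $B-R\to0$ locally uniformly. By \eqref{ode}, every limit solves $(1-z)^2B'=-2\tau B$ with $B(0)=1$. Hence $B\to E_\tau$. Equation \eqref{ode} also shows that $\|((1-z)^2B)'\|_2$ is bounded. Therefore $(1-z)^2B\to\Psi_\tau$ in $W$.

Take $g$ from Lemma~\ref{l:normal}. Fix $u=(1+g/N_0)^{N_0}$, with $N_0$ so large that $u$ has no zeros in $\D$ and $\|u\Psi_\tau\|_1<A$. For large $n$ and $d=n-2-\deg u$, the polynomial $u\,(1-z)^2B$ belongs to $\Q$, has degree at most $n$, and has a zero of multiplicity at least $l+1$ at $1$. Thus $m(n,L)\ge(1+o(1))\sqrt{2\tau n}$. Let $\tau\uparrow\sigma$.
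\end{proof}

We close this section with a comment on \emph{real equations}. The proof of Theorem~\ref{th:margin}(a) applies to them unchanged if $m(n,L)$ is taken over real polynomials. The upper bounds in Theorems~\ref{th:order}, \ref{th:time} and \ref{th:margin}(b) apply to them trivially. The examples are real when $\tau<\sigma_\R$, so the lower bounds hold with $\sigma_\R$ in place of $\sigma$. In particular, all three theorems hold for real equations whenever $\sigma_\R(L)=\sigma(L)$.

\section{Two special families and the value of $\sigma$}\label{s:special}

\subsection{Theta series without zeros}

For $\re v>0$, Jacobi's transformation formula reads
\[
\vartheta(v):=\sum_{j\in\mathbb Z}(-1)^je^{-j^2v}=2\sqrt{\frac\pi v}\,\sum_{l\ge0}e^{-c_l/v},\qquad c_l=\frac{\pi^2(2l+1)^2}{4}.
\]
For $\alpha\ge0$ and $\re u>0$, put $F_\alpha(u)=\int_0^ue^{-\alpha v}\vartheta(v)\,dv$, where the path leaves the origin in the direction of the positive axis. Termwise integration gives
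\begin{equation}\label{F0}
F_0(u)=u-\frac{\pi^2}6-2\sum_{j\ge1}\frac{(-1)^j}{j^2}e^{-j^2u}.
\end{equation}
Its boundary values are a version of Riemann's non-differentiable function.

For a positive integer $M$, let $\gamma=\pi/\sqrt M$ and
\begin{equation}\label{qM}
q_M(z)=1-\frac{\sinh\gamma}{\gamma}\sum_{j\in\mathbb Z}\frac{(-1)^j}{1+Mj^2}\,z^{1+Mj^2}.
\end{equation}
The classical expansions $\sum_j(1+Mj^2)^{-1}=\gamma\coth\gamma$ and $\sum_j(-1)^j(1+Mj^2)^{-1}=\gamma/\sinh\gamma$ yield
\begin{equation}\label{qMF}
\|q_M\|_1=1+\cosh\gamma,\qquad q_M(e^{-u/M})=\frac{\sinh\gamma}{M\gamma}\,F_{1/M}(u).
\end{equation}

\begin{lemma}\label{l:theta}
The function $F_0$ has no zeros in the half-plane $\re u>0$. For $M\ge30$, the function $q_M$ has no zeros in $\D$. For $0\le\alpha\le1/30$, we have $\log|F_\alpha(u)|\sim-\pi^2/(4u)$ as $u\downarrow0$.
\end{lemma}

\begin{proof}
\emph{Step 1: there are no zeros with $|u|\le\pi$.} Let $0\le\alpha\le1/30$, $\re u>0$ and $|u|\le\pi$. Integrating the transformed series along the path $v=1/(u^{-1}+x)$, $0\le x<\infty$, we obtain
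\[
F_\alpha(u)=2\sqrt\pi\,u^{3/2}\sum_{l\ge0}\frac{e^{-c_l/u}}{c_l}\,I_l,\qquad
I_l=\int_0^\infty\Bigl(1+\frac{ux}{c_l}\Bigr)^{-3/2}\exp\Bigl(-\frac{\alpha u}{1+ux/c_l}\Bigr)e^{-x}dx .
\]
Here $|1+ux/c_l|\ge1$ and $u/(1+ux/c_l)$ has positive real part, so $|I_l|\le1$. Therefore
\begin{equation}\label{dom}
F_\alpha(u)=\frac{2\sqrt\pi}{c_0}\,u^{3/2}e^{-c_0/u}\,(I_0+\Delta),\qquad
|\Delta|\le\sum_{l\ge1}\frac1{(2l+1)^2}=\frac{\pi^2}8-1<0.234 .
\end{equation}
For the same reasons, $|I_0-\psi(u/c_0)|\le\alpha|u|\le\pi/30$, where
\[
\psi(y)=\int_0^\infty(1+yx)^{-3/2}e^{-x}dx=\int_0^\infty\frac{d\nu(t)}{1+yt}.
\]
Here $\nu$ is the gamma distribution with shape parameter $3/2$, whose mean is $3/2$. The second form is obtained by inserting $(1+yx)^{-3/2}=\int e^{-yxt}d\nu(t)$.

We need the following standard property of such integrals. If $\nu$ is a probability measure on $(0,\infty)$ with finite mean $\bar t$, and $\re y\ge0$, then
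\[
\Bigl|\int\frac{d\nu(t)}{1+yt}\Bigr|\ge\frac1{1+\bar t\,|y|}.
\]
By approximation, it suffices to check this for finitely supported $\nu$. The integral $\psi$ is then a rational function that decreases between its negative poles, so its zeros $-y_i$ are simple and negative. Partial fractions give
\[
\frac{1/\psi(y)-1}{y}=r_0+\sum_i\frac{r_i}{y+y_i},\qquad r_0>0,\quad r_i=-\frac1{y_i\psi'(-y_i)}>0 .
\]
For $\re y\ge0$, the modulus of the right-hand side is at most its value at $y=0$, which is $\bar t$. This proves the property.

In our case $|u/c_0|\le4/\pi$, and hence
\[
|I_0|\ge\frac{\pi}{\pi+6}-\frac{\pi}{30}>0.238 .
\]
By \eqref{dom}, $F_\alpha(u)\ne0$. Since $0.004<|I_0+\Delta|<2$, the asymptotic formula of the lemma follows as well.

\emph{Step 2: every zero has $|u|\le\pi$.} Put $\xi=\re u>0$. If $F_0(u)=0$, then \eqref{F0} gives $|u-\pi^2/6|\le(\pi^2/3)e^{-\xi}$.

Suppose instead that $q_M(z)=0$ with $M\ge30$ and $z\in\D$. Write $z=e^{-u/M}$ with $|\operatorname{Im}u|\le\pi M$. Define $d$ by $e^{d/M}=\sinh\gamma/\gamma=\prod_{j\ge1}(1+1/(Mj^2))$, so that
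\[
\frac{\pi^2}6-\frac{\pi^4}{180M}\le d\le\frac{\pi^2}6 .
\]
By \eqref{qM},
\[
\bigl|e^{(u-d)/M}-1\bigr|\le2\sum_{j\ge1}\frac{e^{-j^2\xi}}{1+Mj^2}\le\frac{\pi^2e^{-\xi}}{3M}<0.11 .
\]
The principal logarithm satisfies $|\log(1+w)|\le1.06|w|$ for $|w|\le0.11$. Thus, in both cases,
\[
|u-d|\le3.5\,e^{-\xi}\quad\text{for some } d\in(1.62,\,1.65).
\]
This forces $\xi<3$, and
\[
|u|^2=|u-d|^2+2d\xi-d^2\le12.25\,e^{-2\xi}+3.3\,\xi-2.62 .
\]
The right-hand side is convex in $\xi$. It equals $9.63$ at $\xi=0$ and is less than $7.4$ at $\xi=3$. Hence $|u|<\pi$, which is impossible by Step 1 and \eqref{qMF}.
\end{proof}

\subsection{Lower and upper bounds on $\sigma$}

\begin{theorem}\label{th:sigma}
Let $L=\cosh\gamma$ with $\gamma>0$. Then
\[
\max\Bigl\{\frac{3(L-1)}{4(L+2)},\ \log\frac{L}{6+3\log L}\Bigr\}\le\sigma_\R(L)\le\sigma(L)\le\min\Bigl\{\frac{\gamma^2}8,\ \log L\Bigr\}.
\]
In particular, both constants are asymptotic to $(L-1)/4$ as $L\to1$ and to $\log L$ as $L\to\infty$. If $\gamma=\pi/\sqrt M$ with an integer $M\ge30$, then $\sigma_\R(L)=\sigma(L)=\gamma^2/8$, and this value is attained by $q_M$.
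\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $q=1+\sum a_kz^k\in\Q$ with $\sigma_q>0$, and put
\[
Y(\beta)=\cosh\beta+\sum_{k\ge1}a_k\cos\bigl(\beta\sqrt{k-1}\bigr).
\]
Termwise Gaussian integration gives
\[
\frac1{\sqrt{\pi s}}\int_0^\infty Y(\beta)e^{-\beta^2/(4s)}d\beta=e^s+\sum_{k\ge1}a_ke^{-s(k-1)}=e^sq(e^{-s}).
\]
Setting $p=1/(4s)$, we see that $\bigl|\int_0^\infty Y(\beta)e^{-p\beta^2}d\beta\bigr|=e^{-(8\sigma_q+o(1))p}$ as $p\to+\infty$.

Let $0<b<\sqrt{8\sigma_q}$. The function
\[
H(p)=\int_0^bY(\beta)e^{p(b^2-\beta^2)}d\beta
\]
is entire, of exponential type, and bounded for $\re p\le0$. It is also bounded on the positive axis, as one sees by writing $\int_0^b=\int_0^\infty-\int_b^\infty$. By the Phragm\'en--Lindel\"of principle in the two remaining quadrants, $H$ is bounded, and hence constant. Since $H(p)\to0$ as $p\to-\infty$, we have $H\equiv0$. By uniqueness for the Laplace transform, $Y=0$ on $[0,b]$. The equality $Y(b)=0$ implies $\cosh b\le\sum|a_k|\le\cosh\gamma$. Hence $\sigma_q\le\gamma^2/8$.

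Next, $f=(q-1)/L$ maps $\D$ into $\D$, and so does $U=(Lf+1)/(L+f)=q/(L+f)$. The function $U$ has no zeros, and $U(0)=1/L$. By Harnack's inequality,
\[
|q(r)|\ge(L-1)|U(r)|\ge(L-1)L^{-(1+r)/(1-r)}.
\]
Hence $\sigma_q\le\log L$.

\emph{Lower bounds.} Put $\kappa=\pi^2(L+2)/(6(L-1))$, so that $\kappa>\pi^2/6$, and let
\[
q(z)=\frac{F_0(\kappa(1-z))}{F_0(\kappa)} .
\]
By \eqref{F0}, $F_0(\kappa)>\kappa-\pi^2/6$. Each series $e^{-j^2\kappa(1-z)}$ has norm one, so
\[
\|q\|_1-1\le\frac{\kappa+\pi^2/3}{\kappa-\pi^2/6}=L .
\]
By Lemma~\ref{l:theta}, $q\in\Q$ and $\sigma_q=\pi^2/(8\kappa)=3(L-1)/(4(L+2))$.

If $\tau=\log\frac{L}{6+3\log L}$ is positive, then \eqref{sob} gives
\[
\|\Psi_\tau\|_1-1\le\frac{2\pi}{\sqrt6}(\tau+2)e^\tau\le(6+3\log L)e^\tau=L .
\]
So $\Psi_\tau\in\Q$, and its atom at $1$ equals $\tau$.

Finally, let $\gamma=\pi/\sqrt M$ with $M\ge30$. By \eqref{qMF} and Lemma~\ref{l:theta}, $q_M\in\Q$ and $\log|q_M(e^{-s})|\sim-\pi^2/(4Ms)$. Thus $\sigma_{q_M}=\pi^2/(8M)=\gamma^2/8$. All three examples have real coefficients.
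\end{proof}

Three comments are in order.

First, the proof explains the form of \eqref{qM}. The delays $k=1+Mj^2$ are exactly the points at which the test sequence $\cos(\gamma\sqrt{k-1})$ equals $\pm1$.

Second, for $L=\cosh(\pi/\sqrt M)$ with an integer $M\ge30$, the three laws become explicit, for real and complex equations alike:
\[
\eta(n,\rho,L)=n^{\frac{\pi^2}{8M\log(1/\rho)}+o(1)},\qquad
\log\eta_t(\rho,L)\sim\pi\sqrt{\frac tM},\qquad
m(n,L)\sim\frac\pi2\sqrt{\frac nM}.
\]
For instance, $M=100$ corresponds to $L<1.05$. With $\rho=0.999$, the exponent of $n$ is then about $12.33$.

Third, the bounds are close for other moderate values of $L$. Both $\sigma$ and $\sigma_\R$ lie in $[0.0241,\,0.0246]$ for $L=1.1$, and in $[0.1875,\,0.2168]$ for $L=2$.

\section{Conclusions and future research}

We have determined how much a fixed bound $L>1$ on the coefficient sum reduces the worst peak of a stable equation, as the order grows, as the horizon grows, and as the roots approach the unit circle. For complex equations the three rates are sharp for every $L>1$ and are governed by the same constant $\sigma(L)$. Several questions remain open.

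First, we have computed $\sigma(L)$, and proved that $\sigma_\R(L)=\sigma(L)$, only for $L=\cosh(\pi/\sqrt M)$ with $M\ge30$. We do not know whether the two constants always coincide, or whether $q_M$ is free of zeros in $\D$ for $1\le M<30$.

Second, our statements are asymptotic, and the compactness arguments give no rates of convergence. It would be useful to have effective error terms, and a single estimate that connects Theorems~\ref{th:order} and~\ref{th:margin} when $n\to\infty$ and $\rho\to1$ together.

Third, the same problem can be posed for vector equations with matrix coefficients of bounded total norm, where the scalar representation \eqref{herglotz} controls only the determinant.

\end{document}
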